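\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbf{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\NC}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Three Cuts Suffice: Equilibrium Classification\\ with Any Number of Ordered Behaviors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A designer commits to a rule for rewarding noisy signals, and individuals with private costs respond by complying, doing nothing, or cheating at one of many intensities. Penn and Patty have shown that, with $N$ behaviors and no quota, some optimal rule has at most $N-1$ cuts. We remove the dependence on $N$ when costlier behaviors generate higher signals, in the sense of total positivity, and the cost density is log-concave. For every linear payoff on the compliance confusion matrix, every quota, and any number of behaviors, including a continuum, some optimal rule has at most three cuts. Three can be necessary even with Normal costs and signals. Two suffice for a class of designers that includes those who seek precision. For a general smooth cost density $f$, every attainable confusion matrix is produced by a rule with at most $m+2$ cuts, where $m\ge1$ bounds the number of sign changes of $2f(c)+cf'(c)$. This bound is sharp for every $m$.
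\end{abstract}

\section{Introduction}

People who expect to be classified seldom have only two ways to respond. A student can master a subject, ignore it, or buy any amount of test coaching in between. Research on strategic classification \citep{Hardt16,KR20}, performative prediction \citep{Perdomo20} and statistical discrimination \citep{CL93} shows that a good rule has to anticipate such responses. It is less clear whether a good rule can stay simple as the possible responses multiply.

\citet{PP25} introduced a model in which this question has a precise form. An individual privately observes a cost, chooses a behavior, and is rewarded or punished on the basis of a noisy real-valued signal. The complexity of a rule is the number of \emph{cuts} at which its decision changes. That paper obtains threshold rules when there are two behaviors, and two-cut rules when a single way to cheat is added. The strongest result we know of is in its successor \citep[Theorem 2]{PP26}: with $N$ behaviors and no quota, $N-1$ cuts suffice. The successor also revises the earlier treatment of quotas, showing that with two behaviors a quota can require a second cut but not a third \citep[Proposition 2]{PP26}. These guarantees weaken with each added behavior, and they are silent when the intensity of cheating varies continuously.

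Our main result (Theorem \ref{three}) replaces $N-1$ by $3$ and allows any quota. It applies to all the designer payoffs of \citet{PP25}, under two conditions: costlier behaviors produce higher signals, and the cost density is log-concave. Both hold in all three illustrative examples of that paper. We then give order restrictions on the designer's payoffs under which two cuts suffice (Theorem \ref{two}), so that the original two-cut conclusion extends to arbitrarily many forms of cheating.

Finally, we identify what governs complexity when costs are not log-concave. If $F$ is the cost distribution and $c(1-F(c))$ has at most $m\ge1$ inflections, then $m+2$ cuts reproduce the confusion matrix of any rule (Theorem \ref{general}). This result requires no assumption on how the designer ranks confusion matrices.

\paragraph{Our contribution.} Each upper bound below holds under every quota and does not grow with the number of behaviors.
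\begin{enumerate}
\item \textit{Three-cut optimality}: With log-concave costs, every linear designer has an optimal rule with at most three cuts.
\item \textit{Restrictions on objectives}: If the designer also values compliance and does not value false positives, a positive threshold or an outer two-cut rule is optimal.
\item \textit{General costs and payoffs}: With $m$ inflections, $m+2$ cuts suffice. If the designer distinguishes $L$ consecutive blocks of behaviors, $m+3L-2$ cuts suffice.
\item \textit{Sharpness}: The bounds $2$, $3$ and $m+2$ are all attained with Normal signals and no quota.
\end{enumerate}

\paragraph{Relation to Classification with Endogenous Behavior.}
\citet{Jung20} show that a threshold maximizes compliance when behavior is binary, and \citet{Penn25} shows that a positive or negative threshold maximizes accuracy. Our model of many behaviors with proportional costs is that of \citet{PP26}. Their theorem assumes only that the signal densities form a Chebyshev system, and it lets the designer value each behavior differently. Our assumptions are stronger, and some strengthening is unavoidable: in Example \ref{exMany}, $N-1$ cuts are necessary for arbitrarily large $N$, although signals are ordered and the designer distinguishes only compliance from noncompliance.

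\paragraph{Relation to Screening and Statistical Decision Theory.}
Matching $N$ integrals with a step function that has $N$ jumps is the classical Markov moment problem \citep{KN77}, and Lemma \ref{few} is a version of that fact. The variation-diminishing property is also classical \citep{Karlin68,BJM81}, and \citet{Jewitt88} used it to study moral hazard. Writing expected rewards as an integral of indirect utility follows \citet{Myerson81}, and the weight $2f+cf'$ is the one-dimensional case of a weight used by \citet{MM88}. Contracts with both hidden actions and private costs are studied by \citet{ADT21} and \citet{GM22}. Our new step is to match values of the individual's \emph{indirect utility}, which depends nonlinearly on the rule, at a few costs determined by $F$. This controls the incentives for all behaviors at once.

\paragraph{Structure of the article.}
Section \ref{model} sets out the model. Section \ref{quotas} treats log-concave costs, and Section \ref{gen} treats general costs and payoffs. Section \ref{examples} gives examples attaining the bounds, and Section \ref{conclusion} discusses what remains open. The proofs are in the appendix.

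\section{The Model}\label{model}

An individual chooses a \emph{behavior} $\beta$ from a compact set $\B\subset[0,1]$ that contains $0$ and has $1$ as an isolated point. We label each behavior by its relative cost. Thus $\beta=1$ is \emph{compliance}, $\beta=0$ is doing nothing, and the other behaviors are forms of \emph{cheating}. Write $\NC=\B\setminus\{1\}$ for the noncompliant behaviors and $N=|\B|$, which may be infinite. The two models of \citet{PP25} correspond to $\B=\{0,1\}$ and $\B=\{0,\kappa,1\}$.

The individual's private cost $c\in\R$ has distribution function $F$ and density $f$. We allow, but do not require, full support. Behavior $\beta$ costs $\beta c$ and generates a signal $s\in\R$ with density $g_\beta$. Being rewarded is worth $r>0$.

\begin{assumption}[Ordered signals]\label{tp}
Each $g_\beta$ is positive and continuous, $\beta\mapsto g_\beta$ is continuous in $L^1$, and the kernel $g_\beta(s)$ is strictly totally positive: $\det[g_{\beta_i}(s_j)]>0$ whenever $\beta_1<\dots<\beta_n$ and $s_1<\dots<s_n$.
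\end{assumption}

We maintain Assumption \ref{tp} throughout. For $N=2$ it is the strict monotone likelihood ratio property. It holds for exponential families $g_\beta(s)=h(s)e^{a_\beta+b_\beta T(s)}$ with $h$ positive and continuous and with $T$ and $\beta\mapsto b_\beta$ continuous and strictly increasing. Normal signals whose mean rises with $\beta$ are an example.

\paragraph{Timing of Decisions.} The designer first announces a \emph{rule}, a measurable function $\delta:\R\to[0,1]$. The individual, knowing $c$, then chooses $\beta$. Finally $s$ is drawn, and the individual is rewarded with probability $\delta(s)$. Let $\D$ be the set of rules, identified when they agree almost everywhere.

\subsection{Individual Incentives \& Behavior}

Behavior $\beta$ is rewarded with probability $S_\beta(\delta)=\int\delta g_\beta$. The best payoff from noncompliance and the best payoff overall are
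\[
V_\delta(c)=\max_{\beta\in\NC}\{rS_\beta(\delta)-\beta c\},\qquad
U_\delta(c)=\max\{rS_1(\delta)-c,\;V_\delta(c)\}.
\]
Both are convex, nonincreasing and Lipschitz in $c$. Wherever $U_\delta$ is differentiable, the unique best response is $-U_\delta'(c)$, so tie-breaking is irrelevant. The individual complies when $c$ is below
\begin{equation}\label{cstar}
c^*(\delta)=\min_{\beta\in\NC}\frac{r\,(S_1(\delta)-S_\beta(\delta))}{1-\beta},
\end{equation}
the unique zero of the strictly increasing function $V_\delta(c)+c-rS_1(\delta)$. The \emph{prevalence} of compliance and the share of individuals rewarded are
\begin{equation}\label{piv}
\pi(\delta)=F(c^*(\delta)),\qquad
v(\delta)=\frac1r\int_\R\big(U_\delta(c)-cU_\delta'(c)\big)f(c)\,dc .
\end{equation}

\paragraph{The Designer's Payoff.} As in \citet{PP25}, cheaters count as noncompliers. Table \ref{cm} gives the equilibrium \emph{confusion matrix} and the designer's payoffs, which are arbitrary real numbers.

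\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
&\multicolumn{2}{c}{Probability}&\multicolumn{2}{c}{Payoff}\\
&Rewarded&Punished&Rewarded&Punished\\
\midrule
$\beta=1$&$\pi S_1$&$\pi(1-S_1)$&$A_1$&$A_0$\\
$\beta\ne1$&$v-\pi S_1$&$1-v-\pi(1-S_1)$&$B_0$&$B_1$\\
\bottomrule
\end{tabular}
\caption{The Confusion Matrix and the Designer's Payoffs}\label{cm}
\end{table}

The designer's expected payoff is therefore
\begin{equation}\label{uD}
u_D=B_1+(B_0-B_1)\,v+\pi\,\big[(A_1-B_0)S_1+(A_0-B_1)(1-S_1)\big].
\end{equation}
Given a \emph{quota} $q\in(0,1]$, a rule is \emph{optimal} if it maximizes $u_D$ subject to $v\le q$. The case $q=1$ is unconstrained. Optimal rules exist by Lemma \ref{cont}.

\subsection{Classifiers with Few Cuts}

\begin{definition}
A rule has \textbf{$n$ cuts} if there are $\tau_1<\dots<\tau_n$ such that it takes the values $0$ and $1$ alternately on the $n+1$ intervals they determine. Let $\T_n$ be the set of rules with at most $n$ cuts. Let $\T_n^+\subset\T_n$ consist of those that have fewer than $n$ cuts or reward the lowest signals.
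\end{definition}

The set $\T_1$ consists of the \emph{positive thresholds} $\one\{s\ge\tau\}$ and the \emph{negative thresholds} $\one\{s\le\tau\}$, with $\tau=\pm\infty$ allowed. The set $\T_2^+$ adds the \emph{outer two-cut rules}, which punish a bounded interval of signals.

\section{Quotas and Three-Cut Structure}\label{quotas}

Recall that $f$ is log-concave if $\log f$ is concave, with $\log0=-\infty$. Normal, logistic, exponential and uniform densities all qualify.

\begin{theorem}\label{three}
Let $f$ be log-concave. For every rule $\delta$ there are rules $\underline\delta,\overline\delta\in\T_3$ that have the same $S_1$ and $v$ as $\delta$ and satisfy
\[
\pi(\underline\delta)\le\pi(\delta)\le\pi(\overline\delta).
\]
Consequently, for all payoffs $(A_1,A_0,B_1,B_0)$ and every quota, some optimal rule has at most three cuts.
\end{theorem}

\noindent\textit{Intuition for Theorem \ref{three}.} For continuously differentiable $f$, define
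\begin{equation}\label{psi}
M(c)=1-F(c)-cf(c),\qquad \psi(c)=-M'(c)=2f(c)+cf'(c).
\end{equation}
Here $M$ is the derivative of $c(1-F(c))$. Integrating \eqref{piv} by parts shows that raising the utility of type $c$ changes $v$ in the direction of $\psi(c)$. Individuals sort into behaviors in order of cost. Hence the designer's marginal values of the probabilities $S_\beta$ change sign only as often as $\psi$ does, apart from two further changes due to the marginal complier and to compliance itself. Total positivity carries this bound from behaviors to signals. For a smooth, positive, log-concave density, $\psi$ changes sign twice, which gives four cuts. A separate argument shows that the sign change at negative costs never requires a cut of its own.

\medskip
\noindent\textit{Why Theorem \ref{three} matters.} One might expect each new way of gaming a rule to call for another exception to it. Under the theorem's conditions, the designer never needs to reward more than two intervals of signals. The same is true for nonlinear criteria that are monotone in $\pi$ given $S_1$ and $v$, such as the $F_1$ score $2\pi S_1/(\pi+v)$.

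\subsection{Designer Preferences That Rule Out the Third Cut}

\begin{theorem}\label{two}
Let $f$ be log-concave, and suppose that $A_1\ge B_0$, $A_0\ge B_1$ and $B_1\ge B_0$. For every quota, some optimal rule is a positive threshold or an outer two-cut rule and induces prevalence at least $F(0)$.
\end{theorem}

\noindent\textit{Why Theorem \ref{two} matters.} The first two inequalities say that, for either decision, the designer would rather face a complier. The third says that the designer gains nothing by rewarding a noncomplier. They form one of the two cases in which \citet[Theorem 2]{PP25} exclude negative thresholds when $N=2$. They cover compliance maximization and the $p$-precision objective $(A_1,A_0,B_1,B_0)=(1,p,p,0)$. However many ways to cheat there are, these designers need to punish only one interval of signals, and they never need to push compliance below its level without incentives.

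\section{General Costs and General Payoffs}\label{gen}

We now drop log-concavity. Say that $\psi$ \emph{changes sign at most $m$ times} on an interval if the interval can be divided into at most $m+1$ subintervals, on each of which $\psi\ge0$ or $\psi\le0$.

\begin{theorem}\label{general}
Let $f$ be continuously differentiable, let $\delta$ be any rule, and let $m\ge1$. If $\psi$ changes sign at most $m$ times on $(c^*(\delta),\infty)$, then some rule with at most $m+2$ cuts has the same $S_1$, $c^*$ and $v$ as $\delta$, and hence the same confusion matrix.
\end{theorem}

\noindent\textit{Why Theorem \ref{general} matters.} If $\psi$ changes sign at most $m$ times on $\R$, restricting the designer to $\T_{m+2}$ loses nothing for any objective and any constraints that depend only on the confusion matrix. A quota, a floor on precision and a cap on false positives can all be imposed together without raising the bound.

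\medskip
The method also applies to the payoffs of \citet{PP26}, which may vary across all behaviors. Divide a finite $\B$ into $L\ge2$ consecutive \emph{blocks}, such that the designer values behaviors in the same block alike. The costliest behavior is still normalized to $1$, but it need no longer represent compliance.

\begin{proposition}\label{blocks}
Let $f$ be continuously differentiable, and let $\psi$ change sign at most $m$ times on $\R$. For every rule, some rule with at most $\min\{N,\;m+3L-2\}$ cuts induces the same joint distribution of block and decision.
\end{proposition}

\section{Illustrative Examples}\label{examples}

Three examples show that the bounds in the theorems cannot be lowered. They share a construction. There is no quota, there are $n+1$ behaviors $0=\beta_0<\dots<\beta_n=1$, and $\beta_j$ generates a $\mathrm{Normal}(j,1)$ signal. Let $\delta^0$ be the positive threshold at $n-\frac12$, and put $e_j=S_{\beta_j}(\delta^0)-S_{\beta_{j-1}}(\delta^0)>0$. These numbers depend only on $j$ and $n$. Given $x_1>\dots>x_n>0$, set
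\begin{equation}\label{ladder}
r=\Big(\sum_{j=1}^n e_j/x_j\Big)^{-1},\qquad \beta_j-\beta_{j-1}=re_j/x_j .
\end{equation}
Under $\delta^0$, type $x_j$ is then indifferent between $\beta_{j-1}$ and $\beta_j$. In each example $\eta>0$ is a small parameter.

\begin{example}\label{exThree}
\textit{Three Cuts with Normal Costs.} Let costs be standard Normal, $n=3$, and $(x_1,x_2,x_3)=(1/\eta,1/3,1/12)$. Let $u_D=\pi+\eta v$, so that $(A_1,A_0,B_1,B_0)=(1+\eta,1,0,\eta)$. This designer values compliance and has a slight taste for giving rewards. Of the inequalities in Theorem \ref{two}, only $B_1\ge B_0$ fails.
\end{example}

\begin{example}\label{exTwo}
\textit{Two Cuts for a Frugal Designer.} Let costs be standard Normal, $n=2$, $(x_1,x_2)=(1/\eta,1/3)$, and $u_D=\pi-\eta v$. All the conditions of Theorem \ref{two} hold.
\end{example}

\begin{example}\label{exMany}
\textit{Many Cuts with Irregular Costs.} Fix $m\ge1$. Let $n=m+2$, $x_j=2\cdot4^{n-j}$ and $u_D=\pi+\eta v$, and put $I_j=[2x_j/3,3x_j/2]$. We specify costs through a smooth function $M$. It equals $1$ on $(-\infty,1]$, decreases strictly on $[1,3]$, and equals $\frac12$ on $[3,12]$. This part does not depend on $\eta$. Further,
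\[
M=\tfrac12(-1)^{l-1}\eta^{\,l(l+1)/2-1}\quad\text{on }I_{n-l},\qquad l=1,\dots,n-1,
\]
$M=0$ on $[2x_1,\infty)$, and $M$ is monotone on each remaining gap. Put $F(c)=1-c^{-1}\int_0^cM$ for $c>0$ and $F(c)=0$ for $c\le0$.
\end{example}

\begin{proposition}\label{sharp}
For all sufficiently small $\eta$, every optimal rule has exactly three cuts in Example \ref{exThree}, exactly two in Example \ref{exTwo}, and exactly $m+2$ in Example \ref{exMany}. In the last example $F$ has a smooth density, and $\psi$ changes sign $m$ times.
\end{proposition}

In each example the designer's concern for compliance fixes one cut near $n-\frac12$. The other cuts lie in the lower tail of the signal distribution, where they adjust the choices of noncompliers. Their contribution to the payoff is small, so the examples concern exact optimality only.

\section{Conclusion}\label{conclusion}

When signals are ordered by the cost of the behavior behind them, the complexity of optimal classification is limited by the shape of the cost distribution and by the number of distinctions the designer cares about. For log-concave costs and a designer who distinguishes only compliance from noncompliance, the worst case is exactly three cuts. We have not determined whether the bound in Proposition \ref{blocks} is sharp, or what replaces these results when private costs have several dimensions.

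\appendix
\section{Technical Appendix}

\subsection*{Notation Summary}

\begin{center}
\begin{tabular}{ll}
\toprule
Symbol&Meaning\\
\midrule
$\B$, $\NC$, $N$&Behaviors, noncompliant behaviors, number of behaviors\\
$S=(S_\beta)_{\beta\in\B}$&Reward probabilities\\
$V_\delta$, $U_\delta$&Best noncompliant payoff, best overall payoff\\
$c^*$, $\pi$, $v$&Marginal complier, prevalence, share rewarded\\
$M$, $\psi$&$1-F-cf$ and $2f+cf'$\\
$\T_n$&Rules with at most $n$ cuts\\
$\T_n^+$&Rules in $\T_n$ that reward the lowest signals if they use all $n$ cuts\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Proofs}

We begin with general tools. We then prove Theorem \ref{general} and Proposition \ref{blocks}, followed by Theorems \ref{two} and \ref{three}, and finally Proposition \ref{sharp}. Give $\D$ the weak-$*$ topology of $L^\infty(\R)$, in which it is compact and metrizable.

\begin{lemma}\label{cont}
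The sets $\T_n$ and $\T_n^+$ are compact. Suppose that $\delta_k\to\delta$, that densities $f_k$ converge to $f$ in $L^1$, and that $\B_k\supset\{0,1\}$ are nondecreasing compact subsets of $\B$ with dense union. Then $(S_1,c^*,\pi,v)$ for $\delta_k$ in the environment $(\B_k,f_k)$ converges to $(S_1,c^*,\pi,v)$ for $\delta$ in $(\B,f)$. In particular, these four functions are continuous on $\D$.
\end{lemma}

\begin{proof}
The set $\T_n^+$ is a continuous image of $\{-\infty\le\tau_1\le\dots\le\tau_n\le\infty\}$, and $\T_n=\T_n^+\cup(1-\T_n^+)$. Since $\{g_\beta\}$ is compact in $L^1$, $S_\beta(\delta_k)\to S_\beta(\delta)$ uniformly in $\beta$. As $\NC$ is bounded away from $1$, \eqref{cstar} gives convergence of $c^*$, and hence of $\pi$. The convex functions $U$ converge pointwise, so their derivatives converge almost everywhere. Since $0\le U-cU'\le r$, dominated convergence and $\|f_k-f\|_1\to0$ give convergence of $v$.
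\end{proof}

\paragraph{Reductions.} By Lemma \ref{cont}, the conclusions of Theorem \ref{general}, of the first assertion of Theorem \ref{three}, and of Lemma \ref{outer} below survive passage to a limit of environments. Shrinking $\B$ can only raise $c^*(\delta)$, so it preserves the hypothesis of Theorem \ref{general}. In proving these three statements we therefore take $\B$ to be \emph{finite}, and we assume this in the intervening lemmas. Convolution with a Normal density preserves log-concavity, so we may also take a log-concave $f$ to be \emph{smooth and positive}.

\begin{lemma}\label{parts}
Let $f$ be continuously differentiable, and let $\psi$ change sign finitely often on $(a,b)$, where $-\infty\le a<b\le\infty$. Then $\psi$ is integrable on $(a,b)$, and for every bounded Lipschitz function $\varphi$ on that interval,
\[
\int_a^b(\varphi-c\varphi')f\,dc=\int_a^b\varphi\psi\,dc-\big[cf(c)\varphi(c)\big]_a^b .
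\]
The boundary term is zero at an infinite endpoint.
\end{lemma}

\begin{proof}
Near an infinite endpoint $M$ is monotone, so $cf(c)$ has a limit in $[-\infty,\infty]$. The limit is $0$ because $f$ is integrable. Thus $M$ has a finite limit and $\psi=-M'$ is integrable. Now integrate the identity $(\varphi-c\varphi')f=\varphi\psi-(cf\varphi)'$.
\end{proof}

In particular, if $a=c^*(\delta)$ and the lemma applies on $(a,\infty)$, then
\begin{equation}\label{vform}
rv(\delta)=rF(a)S_1+af(a)(rS_1-a)+\int_a^\infty V_\delta\,\psi\,dc .
\end{equation}

\paragraph{Sign patterns.} We read signals and behaviors from low to high, and \emph{costs from high to low}. A function or signed measure has \emph{pattern $(n,\sigma)$}, where $\sigma\in\{+,-\}$, if its domain can be divided into $n+1$ consecutive intervals on which its weak sign alternates, starting with $\sigma$. The intervals may be empty or single points. We use the following standard result (\citealp[Chapter 5]{Karlin68}; \citealp{BJM81}).

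\begin{quote}
\textbf{Variation diminishing (VD).} Let $K(x,y)$ be strictly totally positive. Let $\nu\ne0$ be a signed measure with pattern $(n,\sigma)$ against which each $K(\cdot,y)$ is integrable. Then $y\mapsto\int K(x,y)\,d\nu(x)$ has pattern $(n,\sigma)$ and at most $n$ zeros.
\end{quote}

The roles of $x$ and $y$ can be exchanged. For an interval $I$ and $\lambda\in(0,1)$, the function $\one_I-\lambda$ has pattern $(2,-)$, so VD gives the same pattern for $\beta\mapsto\int_Ig_\beta-\lambda$. Hence $\beta\mapsto\int_Ig_\beta$ is quasi-concave. Taking complements gives
\begin{equation}\label{qcvx}
\delta\in\T_2^+\quad\Longrightarrow\quad S_\beta(\delta)\le\max\{S_0(\delta),S_1(\delta)\}\ \text{ for all }\beta .
\end{equation}
Dividing by the length of $I$ and shrinking $I$ to a point shows that $\beta\mapsto g_\beta(s)$ is quasi-concave for every $s$.

\begin{lemma}\label{few}
For every rule $\delta$, some rule in $\T_N^+$ has the same vector $S$.
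\end{lemma}

\begin{proof}
Let $Z_t\subset\R^N$ be the compact convex set of vectors generated by rules that equal $1$ on $(-\infty,t)$. By compactness there is a largest $t\in[-\infty,\infty]$ with $S(\delta)\in Z_t$. Let $\hat\delta$ be a corresponding rule. If $t=\infty$, then $\hat\delta\equiv1$. Otherwise, for each $\tau>t$ there is a unit vector $w$ with $w\cdot S(\delta)>\max_{z\in Z_\tau}w\cdot z$. As $\tau\downarrow t$, $Z_\tau$ converges to $Z_t$ in Hausdorff distance. So $S(\delta)$ maximizes $w\cdot z$ over $Z_t$ for some unit vector $w$. By VD, $W=\sum_\beta w_\beta g_\beta$ has at most $N-1$ zeros. Hence $\hat\delta=\one\{W>0\}$ on $(t,\infty)$, and $\hat\delta\in\T_N^+$.
\end{proof}

\paragraph{Smoothing.} We replace the maximum in $V_\delta$ by its usual logit approximation. For $k\ge1$, put
\[
V^k_\delta(c)=\frac1k\log\sum_{\beta\in\NC}e^{k(rS_\beta(\delta)-\beta c)},\qquad
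p_\beta(c)=e^{k(rS_\beta(\delta)-\beta c-V_\delta^k(c))}.
\]
Then $\sum_{\beta\in\NC}p_\beta(c)=1$, $\partial V^k_\delta(c)/\partial S_\beta=rp_\beta(c)$, and $0\le V_\delta^k-V_\delta\le(\log N)/k$. The kernel $p_\beta(c)$ is $e^{-k\beta c}$ multiplied by a positive function of $\beta$ and a positive function of $c$. It is therefore strictly totally positive when costs are read from high to low.

In the arguments below $\delta$ is fixed, $\tilde\delta$ ranges over $\D$, and
\[
D_k(c)=V^k_{\tilde\delta}(c)-V^k_\delta(c),\qquad \Delta=S_1(\tilde\delta)-S_1(\delta).
\]
We have $|D_k|\le r$. If $\delta_k\to\hat\delta$ along a subsequence, then $D_k$ evaluated at $\tilde\delta=\delta_k$ converges uniformly to $V_{\hat\delta}-V_\delta$ along it.

\begin{lemma}\label{foc}
Let $\delta^\dagger$ maximize a differentiable function of $S(\tilde\delta)$ over $\D$. Let $w$ be the gradient at $S(\delta^\dagger)$, and let $W=\sum_{\beta\in\B}w_\beta g_\beta$. Suppose that $w_\beta=r\int p_\beta\,d\nu$ for all $\beta\in\NC$, where $p$ is a kernel as above and $\nu$ is a nonzero finite signed measure with pattern $(n,\sigma)$. Then some rule with the same vector $S$ as $\delta^\dagger$ lies in $\T_{n+1}$, and in $\T_{n+1}^+$ if $\sigma=+$. If $N\ge n+2$, this holds for $\delta^\dagger$ itself, and $\delta^\dagger=\one\{W>0\}$.
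\end{lemma}

\begin{proof}
If $N\le n+1$, apply Lemma \ref{few}. Otherwise, VD shows that $(w_\beta)_{\beta\in\NC}$ has pattern $(n,\sigma)$ and at most $n<|\NC|$ zeros. Appending $w_1$ gives a nonzero vector with pattern $(n+1,\sigma)$. By VD again, $W$ has pattern $(n+1,\sigma)$ and finitely many zeros. Because $\D$ is convex and $S$ is linear, the first-order condition says that $\delta^\dagger$ maximizes $\int\tilde\delta W$. Hence $\delta^\dagger=\one\{W>0\}$.
\end{proof}

The next lemma uses a rule with few cuts to raise and lower utility on prescribed intervals of costs.

\begin{lemma}\label{alt}
Let $\delta\in\D$ and $x_1>\dots>x_n$. There is $\hat\delta\in\T_{n+1}^+$ with $S_1(\hat\delta)=S_1(\delta)$ such that $V_{\hat\delta}-V_\delta$ is nonnegative on $(x_1,\infty)$, nonpositive on the next interval below, and so on alternately, and is zero at each $x_j$.
\end{lemma}

\begin{proof}
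Let $\epsilon(c)\in\{1,-1\}$ be the desired sign, and let $\gamma$ be the standard Normal measure. Let $\delta_k$ maximize
\[
J_k(\tilde\delta)=-\int e^{-k\epsilon(c)D_k(c)}\,d\gamma(c)-k\Delta^2 .
\]
Lemma \ref{foc} applies with $d\nu=k\epsilon\,e^{-k\epsilon D_k}d\gamma$, which has pattern $(n,+)$. So we may take $\delta_k\in\T_{n+1}^+$. Let $\hat\delta$ be a subsequential limit.

We have $J_k(\delta_k)\ge J_k(\delta)=-1$, so $S_1(\hat\delta)=S_1(\delta)$. Suppose that $\epsilon\,(V_{\hat\delta}-V_\delta)$ is negative at a point other than the $x_j$. Then, for large $k$ in the subsequence, $\epsilon D_k$ is below a negative constant on a fixed interval. This gives $J_k(\delta_k)\to-\infty$, a contradiction. Equality at each $x_j$ follows by continuity.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{general}}]
Put $a=c^*(\delta)$. A rule $\hat\delta$ with $S_1(\hat\delta)=S_1(\delta)$ and $V_{\hat\delta}(a)=V_\delta(a)$ has $c^*(\hat\delta)=a$. By \eqref{vform}, it also has the same $v$ if $\int_a^\infty(V_{\hat\delta}-V_\delta)\psi=0$. When $\psi\equiv0$ on $(a,\infty)$, Lemma \ref{alt} with the single point $a$ supplies such a rule.

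Otherwise, divide $(a,\infty)$ into at least two and at most $m+1$ intervals, on each of which $\psi$ has one weak sign and is not identically zero. If $\psi$ never changes sign, do this by splitting at a point where $\psi\ne0$, which is allowed because $m\ge1$. Let $x$ be one of the dividing points, and let $\delta_k$ maximize
\[
J_k(\tilde\delta)=\int_x^\infty D_k\psi\,dc-k\left[\Big(\int_a^\infty D_k\psi\,dc\Big)^2+D_k(a)^2+\Delta^2\right].
\]
The measure $\nu$ in Lemma \ref{foc} consists of a possibly zero atom at $a$ and the density $(\lambda+\one\{c>x\})\psi(c)$ on $(a,\infty)$, for some $\lambda\in\R$. It is nonzero because $\lambda$ and $\lambda+1$ cannot both vanish. It has one sign on each of at most $m+2$ consecutive pieces, so it has pattern $(m+1,\sigma)$ for some $\sigma$. We may therefore take $\delta_k\in\T_{m+2}$.

Since $J_k(\delta_k)\ge J_k(\delta)=0$ and the first term is at most $r\int_a^\infty|\psi|$, the bracket tends to zero. Any subsequential limit $\hat\delta\in\T_{m+2}$ satisfies the three required equalities.
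\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{blocks}}]
By Lemma \ref{few}, we may assume that $N>m+3L-2$. Fix $\delta$, and list the blocks as $\B^1<\dots<\B^L$. Define $V_\ell$ and $D_{k,\ell}$ like $V_\delta$ and $D_k$, with $\B^\ell$ in place of $\NC$. For $\ell<j$, the difference $V_\ell-V_j$ increases strictly from $-\infty$ to $\infty$. Hence there are
\[
\infty=x_0>x_1\ge\dots\ge x_{L-1}>x_L=-\infty
\]
such that block $\ell$ is chosen on $(x_\ell,x_{\ell-1})$. Call the block \emph{active} if this interval is nonempty.

\medskip
\noindent\textit{Step 1: What must be matched.} Suppose that another rule has block utilities $\hat V_\ell$ such that, for each $\ell$, $\hat V_\ell=V_\ell$ at the finite endpoints of $[x_\ell,x_{\ell-1}]$ and $\int_{x_\ell}^{x_{\ell-1}}(\hat V_\ell-V_\ell)\psi=0$. Let $\ell<L$ be active, and let $\ell^+$ be the next active block above it. For $\ell<j\le\ell^+$ we have $x_{j-1}=x_\ell$, so
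\[
\hat V_j(x_\ell)=V_j(x_\ell)\le V_\ell(x_\ell)=\hat V_\ell(x_\ell).
\]
Thus $\hat V_j<\hat V_\ell$ on $(x_\ell,\infty)$. Repeating the argument from $\ell^+$ extends this to all $j>\ell$. Symmetrically, $\hat V_j<\hat V_\ell$ on $(-\infty,x_{\ell-1})$ for all $j<\ell$. Almost every type therefore chooses the same block under both rules. Lemma \ref{parts} with $\varphi=\hat V_\ell-V_\ell$ shows that the same mass is rewarded in each block.

\medskip
\noindent\textit{Step 2: Matching it.} Let $n_\ell$ be one, plus the number of sign changes of $\psi$ on $(x_\ell,x_{\ell-1})$, plus the number of finite entries of the pair $x_\ell,x_{\ell-1}$. Then $\sum_\ell n_\ell\le m+3L-2<N$, so $|\B^i|>n_i$ for some $i$. Choose a real number $y\notin[x_i,x_{i-1}]$. Let $\delta_k$ maximize $D_{k,i}(y)-k\Pi_k$, where $\Pi_k$ is the sum, over all $\ell$, of $(\int_{x_\ell}^{x_{\ell-1}}D_{k,\ell}\psi)^2$ and of the squares of $D_{k,\ell}$ at the finite endpoints.

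On block $\ell$, the gradient $w$ is the integral of that block's logit kernel against a signed measure. For $\ell\ne i$ the measure has at most $n_\ell$ consecutive pieces of one sign. For $\ell=i$ it has at most $n_i+1$, and it is nonzero because of its atom at $y$. By VD, $w$ has no more pieces than this on each block, and it has at most $n_i<|\B^i|$ zeros on block $i$. So $w\ne0$, and $w$ changes sign at most $\sum_\ell n_\ell$ times. VD and the first-order condition give $\delta_k\in\T_{m+3L-2}$. Comparison with $\delta$ gives $k\Pi_k\le r$, so any subsequential limit satisfies the conditions of Step 1.
\end{proof}

\paragraph{Log-concave costs.} Let $f$ be smooth, positive and log-concave. For $c\ne0$ we have $\psi=cf\cdot(2/c+(\log f)')$. The last factor is strictly decreasing on each half-line. It has a zero on each, because $(\log f)'$ is nonincreasing and takes both signs. Thus there are $c_-<0<c_+$ such that
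\begin{equation}\label{signs}
\psi>0\ \text{ on }(c_-,c_+),\qquad \psi<0\ \text{ outside }[c_-,c_+].
\end{equation}

\begin{lemma}\label{outer}
Let $f$ be log-concave. For every $\delta$ there is $\delta^\circ\in\T_2^+$ with $S_1(\delta^\circ)=S_1(\delta)$, $c^*(\delta^\circ)\ge\max\{c^*(\delta),0\}$ and $v(\delta^\circ)\le v(\delta)$.
\end{lemma}

\begin{proof}
Put $a=c^*(\delta)$ and $y=S_1(\delta)$. We use two facts that hold under any rule. First, a type $c<0$ is rewarded with probability at least $S_1$, since compliance is that type's cheapest behavior. Second, by Lemma \ref{parts}, the mass of rewarded types with $c>0$ is $r^{-1}\int_0^\infty U\psi$.

\medskip
\noindent\textit{Case 1: $a\ge c_+$.} Apply Lemma \ref{alt} with the single point $a$. The new rule has the same $S_1$ and $c^*$. It weakly raises $V$ on $(a,\infty)$, where $\psi<0$, so it weakly lowers $v$ by \eqref{vform}.

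\medskip
\noindent\textit{Case 2: $a<c_+$ and $V_\delta(c_+)\le ry$.} Let $\delta^\circ$ be given by Lemma \ref{alt} with the single point $c_+$. Since $V_{\delta^\circ}(a)\le V_\delta(a)$, we have $c^*(\delta^\circ)\ge a$. Also,
\[
rS_0(\delta^\circ)\le V_{\delta^\circ}(c_+)=V_\delta(c_+)\le ry .
\]
By \eqref{qcvx}, $S_\beta(\delta^\circ)\le y$ for all $\beta$, so $c^*(\delta^\circ)\ge0$. Negative types now comply and are rewarded with probability $y$, which is no more than before. On $(0,\infty)$ we have $(U_{\delta^\circ}-U_\delta)\psi\le0$, so the rewarded mass of positive types does not rise either.

\medskip
\noindent\textit{Case 3: $a<c_+$ and $V_\delta(c_+)>ry$.} Some $S_\beta(\delta)$ exceeds $y$, so $a<0$. As $U_\delta$ is nonincreasing, \eqref{signs} gives
\[
\int_0^\infty U_\delta\psi\ \ge\ U_\delta(c_+)\int_0^\infty\psi\ =\ U_\delta(c_+)(1-F(0))\ \ge\ ry\,(1-F(0)).
\]
Together with the first fact, this gives $v(\delta)\ge y$. The constant rule $y$ has $S_1=v=y$, $c^*=0$ and $V(c_+)=ry$. Apply Case 2 to it.
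\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{two}}]
Apply Lemma \ref{outer} to an optimal rule. The resulting rule $\delta^\circ\in\T_2^+$ meets the quota. Under the stated inequalities, \eqref{uD} is nonincreasing in $v$ and nondecreasing in $\pi$ for fixed $S_1$, so $\delta^\circ$ is optimal. Finally, $c^*(\delta^\circ)\ge0$ gives $\pi\ge F(0)$. It also excludes nonconstant negative thresholds, which have $S_0>S_1$.
\end{proof}

For Theorem \ref{three} we also need to be able to \emph{raise} $v$ with three cuts when $c^*<c_-$. A direct use of Lemma \ref{alt} would take four.

\begin{lemma}\label{raise}
Let $f$ be smooth, positive and log-concave, and let $a=c^*(\delta)<c_-$. There is $\delta^H\in\T_3$ with the same $S_1$ and $c^*$ as $\delta$ and with $v(\delta^H)\ge v(\delta)$.
\end{lemma}

\begin{proof}
By Lemma \ref{few}, we may assume that $N\ge4$.

\medskip
\noindent\textit{Step 1: An upper bound on $v$.} Let $\omega$ be the signed measure with density $\psi$ on $(a,0)$ and an atom of mass $1-F(0)$ at $0$. It is negative on $(a,c_-)$ and positive on $(c_-,0]$. Its total mass is $M(a)$, which is positive because $a<0$.

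Let $\tilde\delta$ have the same $S_1$ and $c^*$ as $\delta$. Positive types do not comply, so each is rewarded with probability at most $V_{\tilde\delta}(0)/r$. Lemma \ref{parts} on $(a,0)$ then gives
\begin{equation}\label{relax}
rv(\tilde\delta)\le rF(a)S_1+af(a)(rS_1-a)+\int V_{\tilde\delta}\,d\omega .
\end{equation}
Equality holds if $V_{\tilde\delta}(0)=rS_0(\tilde\delta)$, because every positive type then chooses $\beta=0$.

\medskip
\noindent\textit{Step 2: Raising the bound.} Let $\delta_k$ maximize $\int D_k\,d\omega-k[D_k(a)^2+\Delta^2]$. The measure in Lemma \ref{foc} is $\omega$ plus an atom of some mass $\theta$ at $a$, so it has pattern $(2,+)$. Hence $\delta_k=\one\{W>0\}\in\T_3^+$, where, after division by $r$,
\[
W=\int h_c\,d\omega(c)+\theta h_a+tg_1,\qquad h_c(s)=\sum_{\beta\in\NC}p_\beta(c)g_\beta(s).
\]
Here $t\in\R$, and $p$ is evaluated at $\delta_k$. The maximum is at least $0$, its value at $\delta$, and $\int D_k\,d\omega$ is bounded. So a subsequential limit $\delta^H\in\T_3$ has the same $S_1$ and $c^*$ as $\delta$ and satisfies $\int V_{\delta^H}\,d\omega\ge\int V_\delta\,d\omega$. It remains to prove that \eqref{relax} is an equality for $\delta^H$.

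\medskip
\noindent\textit{Step 3: An inequality for $\delta_k$.} We claim that
\begin{equation}\label{claim}
\sum_{\beta\in\NC}p_\beta(0)S_\beta(\delta_k)\le\max\{S_0(\delta_k),S_1(\delta_k)\}.
\end{equation}
By \eqref{qcvx}, this holds if $\delta_k\in\T_2^+$. When $\theta\le0$ the measure has pattern $(1,+)$, and Lemma \ref{foc} gives $\delta_k\in\T_2^+$. So suppose that $\theta>0$.

Write $\int h_c\,d\omega=P-Q$, where $P>0$ and $Q>0$ are the integrals against the positive and negative parts of $\omega$. For each $\lambda>0$, two applications of VD show that $P-\lambda Q$ has pattern $(1,+)$. Thus $P/Q$ is nonincreasing in $s$, and the set $I=\{P>Q\}$ contains every signal below any of its members. The ratios $Q/g_1$ and $h_a/g_1$ are strictly decreasing, being positive combinations of the ratios $g_\beta/g_1$ with $\beta<1$. Therefore
\[
\frac{Q}{g_1}\max\Big\{\frac PQ-1,\,0\Big\}+\theta\frac{h_a}{g_1}+t
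\]
is strictly decreasing. This function equals $W/g_1$ on $I$ and is at least $W/g_1$ elsewhere. If $W\le0$ at some point of $I$, it follows that $W/g_1$ decreases up to that point and is negative beyond it. Then $\delta_k$ is a negative threshold, so it lies in $\T_2^+$ and \eqref{claim} holds.

In the remaining case, $\delta_k=1$ on $I$. Fix $s\notin I$, so that $\int h_c(s)\,d\omega(c)\le0$. Since $\beta\mapsto g_\beta(s)$ is quasi-concave, VD applied to $g_\beta(s)-\lambda$ for each $\lambda$ shows that $c\mapsto h_c(s)$ is quasi-concave. Its limit as $c\to\infty$ is $g_0(s)$. If $h_0(s)<g_0(s)$, quasi-concavity forces $c\mapsto h_c(s)$ to be nondecreasing on $(-\infty,0]$. The signs of $\omega$ then give
\[
\int h_c(s)\,d\omega(c)\ge h_{c_-}(s)\,M(a)>0,
\]
a contradiction. Thus $h_0\ge g_0$ outside $I$, and $\int(1-\delta_k)(h_0-g_0)\ge0$. Both $h_0$ and $g_0$ are probability densities, so $\int\delta_kh_0\le\int\delta_kg_0$. This proves \eqref{claim}.

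\medskip
\noindent\textit{Step 4: The bound is attained.} By the definition of $p$,
\[
r\sum_{\beta\in\NC}p_\beta(0)S_\beta(\delta_k)=V^k_{\delta_k}(0)+\frac1k\sum_{\beta\in\NC}p_\beta(0)\log p_\beta(0)\ \ge\ V_{\delta_k}(0)-\frac{\log N}{k}.
\]
Taking limits in \eqref{claim} gives $V_{\delta^H}(0)\le r\max\{S_0(\delta^H),S_1(\delta^H)\}$. Since $c^*(\delta^H)<0$, we have $V_{\delta^H}(0)>rS_1(\delta^H)$. Hence $V_{\delta^H}(0)=rS_0(\delta^H)$, as required.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{three}}]
The second assertion follows from the first, applied to an optimal rule. Both $\underline\delta$ and $\overline\delta$ meet the quota, and \eqref{uD} is affine in $\pi$ for fixed $S_1$ and $v$, so one of them is optimal.

For the first assertion, let $y$ and $v_0$ be the given values of $S_1$ and $v$. If $y\in\{0,1\}$, the given rule has no cuts, so assume $0<y<1$. The set $E$ of rules with $S_1=y$ and $v=v_0$ is compact and nonempty. It suffices to show that the maximum and the minimum of $c^*$ on $E$ are both attained in $\T_3$. Let $\delta$ now denote a maximizer or a minimizer, and put $a=c^*(\delta)$.

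If $a\ge c_-$, then $\psi$ changes sign at most once on $(a,\infty)$, and Theorem \ref{general} gives the result. Suppose that $a<c_-$, and take $\delta^H$ from Lemma \ref{raise}. We are done if $v(\delta^H)=v_0$, so assume that $v(\delta^H)>v_0$.

\medskip
\noindent\textit{Case 1: $\delta$ maximizes $c^*$.} Lemma \ref{outer} gives $\delta^\circ$ with $S_1=y$, $c^*\ge0$ and $v\le v_0$. By continuity of $v$, the mixture $(1-\lambda)\delta^H+\lambda\delta^\circ$ lies in $E$ for some $\lambda\in(0,1]$. By \eqref{cstar}, $c^*$ is concave on $\D$. The mixture therefore has $c^*\ge(1-\lambda)a>a$, a contradiction.

\medskip
\noindent\textit{Case 2: $\delta$ minimizes $c^*$.} Let $\delta^L\in\T_3$ be given by Lemma \ref{alt} with the points $c_+>c_-$. Since $a<c_-$, we have $V_{\delta^L}(a)\ge V_\delta(a)$, and so $c^*(\delta^L)\le a$. By \eqref{signs}, $(U_{\delta^L}-U_\delta)\psi\le0$ everywhere. Lemma \ref{parts} on $\R$, with $\varphi=U_{\delta^L}-U_\delta$, gives $v(\delta^L)\le v_0$. We are done if equality holds, so assume that $v(\delta^L)<v_0<v(\delta^H)$.

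Let $\delta^-=\one\{s\le\tau\}$ be the negative threshold with $S_1=y$. For any other rule $\tilde\delta$ with $S_1=y$ and any $\beta<1$, the ratio $g_\beta/g_1$ is strictly decreasing, so
\begin{equation}\label{np}
S_\beta(\delta^-)-S_\beta(\tilde\delta)=\int(\delta^--\tilde\delta)\Big(g_\beta-\frac{g_\beta(\tau)}{g_1(\tau)}\,g_1\Big)\,ds>0 .
\end{equation}
Thus $c^*(\delta^-)\le a$, and we are done if $v(\delta^-)=v_0$. Otherwise $v_0$ lies strictly between $v(\delta^-)$ and $v(\tilde\delta)$ for one $\tilde\delta\in\{\delta^L,\delta^H\}$. A proper mixture of $\delta^-$ and this $\tilde\delta$ lies in $E$. By \eqref{cstar} and \eqref{np}, the mixture has $c^*<c^*(\tilde\delta)\le a$, a contradiction.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{sharp}}]
\textit{Step 1: The cost distribution in Example \ref{exMany}.} We have $F=0$ on $(-\infty,1]$ and $F(\infty)=1$. For $c>0$,
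\[
f(c)=-c^{-2}\int_0^c tM'(t)\,dt .
\]
The integral is negative for $1<c\le12$. For larger $c$, the fall of $M$ on $[1,3]$ contributes at most $-\frac12$ to it, while the rises of $M$ contribute $O(\eta^2)$ in total. So for small $\eta$, $f$ is a smooth density that is positive on $(1,\infty)$, and $1-F-cf=M$. The function $M$ reverses direction exactly at the $m$ plateaus $I_{n-2},\dots,I_1$. Hence $\psi=-M'$ changes sign $m$ times.

\medskip
\noindent\textit{Step 2: Locating the optimum.} In all three examples, write $S^j$ for $S_{\beta_j}$. By \eqref{ladder}, the type indifferent between $\beta_{j-1}$ and $\beta_j$ is
\[
X_j=x_j\,(S^j-S^{j-1})/e_j .
\]
The rule $\delta^0$ is the unique maximizer of $S^n-S^{n-1}$, and it has $c^*=x_n$. Every rule has $c^*\le X_n\le x_n$. An optimal rule does at least as well as $\delta^0$, so it satisfies $F(X_n)\ge\pi\ge F(x_n)-\eta$.

The point $x_n$ does not depend on $\eta$. Neither does $F$ near $x_n$, and $f(x_n)>0$. Thus $X_n\to x_n$ along any selection of optimal rules as $\eta\to0$. By compactness and the uniqueness of $\delta^0$, these rules converge to $\delta^0$, and so $X_j/x_j\to1$ for each $j$. Since the selection was arbitrary, this convergence and the estimates below are uniform over optimal rules.

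\medskip
\noindent\textit{Step 3: The first-order condition.} For small $\eta$ we have $x_j\ge4x_{j+1}$, so $X_1>\dots>X_n$ near an optimum. There,
\[
\pi=F(X_n),\qquad v=S^n-\sum_{j=1}^n(S^j-S^{j-1})(1-F(X_j)).
\]
Write $u_D=\pi+\zeta\eta v$, where $\zeta=\pm1$, and $w^j=\partial u_D/\partial S^j$. Put $\rho=x_nf(x_n)/e_n>0$ and, by convention, $M(X_0)=0$. Then $w^n\to\rho$, $w^{n-1}\to-\rho$, and
\[
w^j=\zeta\eta\,\big(M(X_{j+1})-M(X_j)\big),\qquad 0\le j\le n-2 .
\]
We claim that, with $\asymp$ denoting equality up to bounded positive factors,
\begin{equation}\label{orders}
(-1)^lw^{n-l}\asymp\eta^{\,l(l-1)/2}\quad(0\le l<n),\qquad 0<(-1)^nw^0=O\big(\eta^{\,n(n-1)/2}\big).
\end{equation}
In Example \ref{exMany}, this follows from $X_j\in I_j$ and the values of $M$ on those intervals. In Examples \ref{exThree} and \ref{exTwo}, $M(c)=1-\Phi(c)-c\phi(c)$, where $\Phi$ and $\phi$ are the standard Normal distribution function and density. We have $M(1/3)>0$. Also, $M(X_1)$ is negative and tends to zero faster than any power of $\eta$, because $X_1\sim1/\eta$ and $1-\Phi(c)<\phi(c)/c$ for $c>0$. This gives \eqref{orders} in both examples.

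\medskip
\noindent\textit{Step 4: Counting cuts.} The first-order condition forces the optimal rule to equal $\one\{W>0\}$, where
\[
W(s)=\sum_{j=0}^nw^j\phi(s-j)=\phi(s)\sum_{j=0}^nw^je^{-j^2/2}z^j,\qquad z=e^s .
\]
Take $z=\eta^{\,l-1/2}$ with $0\le l<n$. After a common power of $\eta$ is removed, \eqref{orders} shows that the term with $j=n-i$ is $O(\eta^{(i-l)^2/2})$, and that the term with $i=l$ has exact order one. For small $\eta$ the polynomial therefore has sign $(-1)^l$ at this point. As $z\to0$, it has the sign of $w^0$, which is $(-1)^n$. It thus changes sign at least $n$ times on $(0,\infty)$, and exactly $n$ times because its degree is $n$. Every optimal rule has exactly $n$ cuts.
\end{proof}

\subsection{Discussion of Assumption \ref{tp}}

Lemma \ref{foc} applies VD twice, first from costs to behaviors and then from behaviors to signals. The first application orders behaviors by what they cost, and the second orders them by the signals they generate. Assumption \ref{tp} makes the two orders agree. It therefore excludes a form of cheating that is both cheaper than compliance and more likely to produce high signals. \citet{PP25,PP26} allow that case. Our bounds that are independent of $N$ make no claim about it. Lemma \ref{few} uses only the Chebyshev property, so $N$ cuts still suffice there under any quota.

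\end{document}
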